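# Sparse Continuous Distributions beyond Fenchel-Young Losses: A Threshold at Sparsemax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions produced by the $\alpha$-entmax map are usually fitted with a Fenchel-Young loss, which is convex, consistent, and finite outside the predicted support. In linear families this amounts to moment matching, which can be far less efficient than maximum likelihood. We ask whether another convex loss can do better, and show that the answer changes at sparsemax ($\alpha=2$). For $1<\alpha\le2$, we construct *shifted logarithmic losses*, which are convex and exactly consistent, and which connect the Fenchel-Young loss to the log-likelihood. At every regular point of every linear family, their asymptotic covariance decreases from that of moment matching to the Cramér-Rao bound. For $\alpha>2$ and a continuous domain, we prove that the Fenchel-Young loss is the *only* convex consistent loss, up to scale, an additive function of the observation, and values outside the predicted support. No smoothness, symmetry, or finiteness is assumed. All such losses therefore estimate the location of a $\beta$-Gaussian at rate $n^{-1/2}$, although $n^{-(\alpha-1)/\alpha}$ is attainable.

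## 1 Introduction

Sparsemax (Martins and Astudillo, 2016) and $\alpha$-entmax (Peters et al., 2019) turn scores into distributions with **varying support**. Martins et al. (2022) extended them to infinite domains, obtaining $\alpha$-sparse families such as the $\beta$-Gaussians. Likelihood is awkward for these models, since one observation outside the support makes it vanish. Martins et al. instead minimize a **Fenchel-Young loss** (Blondel et al., 2020), which is always convex and finite, and they show that this is moment matching in linear families.

Moment matching has a statistical cost. For the location of the triweight, biweight, and Epanechnikov densities, its efficiency is $6/7$, $7/10$, and $0$. Is this cost forced by convexity and consistency, or only by the choice of loss?

**This paper.** We show that the cost is avoidable for $\alpha\le2$ and, on continuous domains, unavoidable for $\alpha>2$.

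- For $1<\alpha\le2$, we add to the argument of the logarithm a shift that solves a scalar equation. The resulting losses are convex and exactly consistent, and they have finite versions. Each is asymptotically at least as efficient as the Fenchel-Young loss in every linear family, and they approach full efficiency.
- For $\alpha>2$, we prove a **uniqueness result**: convexity and consistency alone determine the loss on the predicted support.

**Previous papers.** Rakotomandimby et al. (2024) asked whether other convex losses share the link of a Fenchel-Young loss, and gave examples on finite domains. Reid and Williamson (2010) and Williamson et al. (2016) characterized convex composite losses on finite domains with invertible links. To our knowledge, neither the losses of §3 nor the uniqueness in §4 was known. We compare these works with ours in §5.

**Notation.** Let $(S,\mathcal A,\nu)$ be a measure space with $0<\nu(S)<\infty$, such as a finite set or a bounded region of $\mathbb R^N$. Compactly supported families are covered locally by taking a large ball. Integrals are with respect to $\nu$, and $\mathcal F$ is the space of bounded measurable scoring functions.

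Fix $\alpha>1$ and put $k=1/(\alpha-1)$, so that $\alpha\le2$ means $k\ge1$. We use $\Omega(p)=(\int p^\alpha-1)/\alpha$. This is $\alpha-1$ times the regularizer of Martins et al. (2022), which only rescales the scores. The prediction map is
$$p_f=u_f^k,\qquad u_f=[f-\tau(f)]_+,\qquad \int p_f=1 .$$
The threshold $\tau$ is 1-Lipschitz in the supremum norm. The Fenchel-Young loss of an observation $t$, in its cross-$\Omega$ form, is $\ell_{\rm FY}(f;t)=\Omega^*(f)-f(t)$.

**Table of contents.** §2 defines the class of losses, §3 treats $\alpha\le2$, §4 treats $\alpha>2$, and §5 discusses related work. Proofs are in the appendix.

## 2 Convex Consistent Losses

### 2.1 Definition

**Definition 1 (Convex consistent loss).** A *loss* is a map $\ell:\mathcal F\times S\to(-\infty,\infty]$ such that each $\ell(f;\cdot)$ is measurable and bounded below by an integrable function. It is *convex* if it is convex in $f$ for each $t$. It is *consistent* if, for all $f,g\in\mathcal F$,
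$$\mathbb E_{p_f}[\ell(f;t)]<\infty\quad\text{and}\quad \mathbb E_{p_f}[\ell(f;t)]\le\mathbb E_{p_f}[\ell(g;t)].$$
It is *strictly* consistent if equality forces $p_g=p_f$ almost everywhere.

Convexity in $f$ is what makes a single loss convex in every linear family at once.

**Definition 2 (Fenchel-Young type).** A loss is of *Fenchel-Young type* if there are $c\ge0$ and an integrable $b$ such that, for every $f\in\mathcal F$,
$$\ell(f;t)=c\,\ell_{\rm FY}(f;t)+b(t)\quad\text{for almost every }t\in\operatorname{supp}(p_f).$$

The following dichotomy combines Propositions 6, 7, and 9.

**Proposition 3 (Threshold at sparsemax).** *Let $\nu$ be nonatomic. Every convex consistent loss is of Fenchel-Young type if and only if $\alpha>2$. For $1<\alpha<2$, there are counterexamples that are finite everywhere.*

### 2.2 Linear families

Let $f_\theta=f_0+\theta^\top\phi$, with $f_0\in\mathcal F$ and $\phi:S\to\mathbb R^M$ bounded. Given $n$ independent draws from $p=p_{f_{\theta_0}}$, the *estimator* of a loss is a minimizer of $\sum_i\ell(f_\theta;t_i)$.

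**Definition 4 (Regular point).** The parameter $\theta_0$ is *regular* if no nontrivial combination $a^\top\phi$ is almost everywhere constant on $\operatorname{supp}(p)$, and $\nu\{|f_{\theta_0}-\tau(f_{\theta_0})|\le s\}=O(s)$ as $s\downarrow0$.

Write $u=u_{f_{\theta_0}}$. Let $v=ku^{k-1}$ on the support and $v=0$ elsewhere. A bar denotes the mean under the escort distribution, which is proportional to $v$. At a regular point, the density is differentiable in $L^1$, with derivative $\dot p=v(\phi-\bar\phi)$ (Appendix B). The Fisher information and the asymptotic covariance of moment matching are
$$\mathcal I=\int_{p>0}\frac{\dot p\dot p^\top}{p},\qquad V_{\rm FY}=J_{\rm FY}^{-1}\operatorname{cov}_p(\phi)\,J_{\rm FY}^{-1},\qquad\text{where } J_{\rm FY}=\int\phi\,\dot p^\top .$$

## 3 Shifted Logarithmic Losses

In this section $1<\alpha\le2$, and $\nu$ may have atoms.

### 3.1 Definition

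On the support, the negative log-likelihood is $-k\log(f(t)-\tau(f))$. It is convex in this range of $\alpha$, but it diverges at the boundary. Adding a constant inside the logarithm moves the singularity away and, in general, destroys consistency. We let the shift depend on $f$. Put
$$\chi(r)=\int_0^r\frac{s^{k-1}}{1+s}\,ds ,$$
which increases from $0$ to $\infty$.

**Definition 5 (Shifted logarithmic loss).** For $\lambda>0$, let $\varepsilon_f>0$ be the unique solution of
$$\int\chi(u_f/\varepsilon_f)=\lambda. \tag{1}$$
Put $Z(f)=\tau(f)-\varepsilon_f$ and
$$\ell_\lambda(f;t)=-\log\big(f(t)-Z(f)\big),$$
with value $+\infty$ when $f(t)\le Z(f)$.

**Example: sparsemax.** For $\alpha=2$, the loss on the support is $-\log(p_f(t)+\varepsilon_f)$, where $\int\log(1+p_f/\varepsilon_f)=\lambda$. Its evaluation needs one scalar root search beyond sparsemax itself.

### 3.2 Properties

**Proposition 6 (Convexity, consistency, and limits).** *The loss $\ell_\lambda$ is convex and strictly consistent. As $\lambda\to\infty$, $k\ell_\lambda(f;t)\to-\log p_f(t)$ on the support. As $\lambda\to0$, with $\varepsilon_*=(k\lambda)^{-1/k}$,*
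$$\varepsilon_*\big(\ell_\lambda(f;t)+\log\varepsilon_*\big)\to\ell_{\rm FY}(f;t)-1/\alpha .$$

On a nonatomic space $\ell_\lambda$ is not of Fenchel-Young type, because it is not affine in $f(t)$. Its remaining infinite values can be removed.

**Proposition 7 (Finite versions).**

1. *Fix $P>0$ and put $\varepsilon_0=P^{1/k}/\chi^{-1}(\lambda P)$. Replace $-\log$ by its tangent line on $(-\infty,\varepsilon_0]$. The resulting loss is finite, convex, and Lipschitz. At every $f$ with $p_f\le P$, it is consistent and agrees with $\ell_\lambda$ on the support.*
2. *If $\alpha<2$, there is a finite convex consistent loss that agrees with $\ell_\lambda(f;\cdot)$ on $\operatorname{supp}(p_f)$ for every $f$.*

For the counting measure, $P=1$ covers all distributions. The first item thus also gives new losses for classification with sparsemax and entmax.

### 3.3 Efficiency

**Proposition 8 (Improvement over moment matching).** *At a regular point, the estimator of $\ell_\lambda$ satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,V_\lambda)$, where:*

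1. *$V_\lambda$ is nonincreasing in $\lambda$ in the positive semidefinite order, and $V_\lambda\to V_{\rm FY}$ as $\lambda\to0$.*
2. *If $\mathcal I$ is finite, as it is whenever $\alpha<2$, then $V_\lambda\to\mathcal I^{-1}$ as $\lambda\to\infty$. If $a^\top\mathcal Ia=\infty$ for all $a\ne0$, then $V_\lambda\to0$.*
3. *For each $a$, the function $\lambda\mapsto a^\top V_\lambda a$ is strictly decreasing or constant.*

*The same holds for the loss of Proposition 7(1) if $p_{f_\theta}\le P$ near $\theta_0$.*

In particular, when $\mathcal I$ is finite, **every $\lambda>0$ strictly improves on the Fenchel-Young loss in every direction in which that loss is inefficient**.

**Example: truncated parabola.** Let $\alpha=2$ and $f(t)=-(t-\mu)^2/(2\sigma^2)$, with $\sigma$ known. Moment matching returns the sample mean. Proposition 8 shows that the asymptotic variance under $\ell_\lambda$ is an arbitrarily small fraction of that of the mean when $\lambda$ is large.

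## 4 Uniqueness beyond Sparsemax

**Proposition 9 (Uniqueness of the Fenchel-Young loss).** *Let $\alpha>2$ and let $\nu$ be nonatomic. Every convex consistent loss is of Fenchel-Young type.*

The proof, in Appendix C, has three main steps.

1. At the boundary of the support, consistency and convexity force a second differential identity, in addition to stationarity of the risk.
2. For $\alpha\ne2$, the two identities force the gradient of the loss to have the form of a divided difference.
3. We shrink the support of a uniform density and follow two slopes of the loss. For $\alpha>2$, one increases and the other decreases, yet they eventually come arbitrarily close. They must therefore have been equal from the start.

Definition 2 leaves room for penalties outside the support. These do not help asymptotically.

**Proposition 10 (No improvement over moment matching).** *Let $\alpha>2$ and let $\nu$ be nonatomic. At a regular point, the estimator of every convex, strictly consistent loss satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,V_{\rm FY})$, with $V_{\rm FY}\succ0$.*

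**Example: $\beta$-Gaussians.** Consider the location of a univariate $\beta$-Gaussian with known scale and $\beta=2-\alpha<0$. An observation falls within $s$ of a given endpoint with probability of order $s^{k+1}$. The sample midrange therefore has error $O_P(n^{-1/(k+1)})=O_P(n^{-(\alpha-1)/\alpha})$. Every loss in Proposition 10 has error of exact order $n^{-1/2}$, which is polynomially larger.

**Scope.** The lower bound concerns losses that are convex and consistent on all of $\mathcal F$. A loss designed for one particular family can evade it. Proposition 9 also fails on finite sets. There one can add to $\ell_{\rm FY}$ a small multiple of the scoring rule generated by a smooth function with compact support in the open simplex.

## 5 Related Work

**Losses with a prescribed link.** Proper scoring rules are described by convex generators (Gneiting and Raftery, 2007), and each generator has its own canonical link. Here the link is fixed and the loss varies. Reid and Williamson (2010) and Williamson et al. (2016) study this setting for finitely many outcomes and invertible links. Our uniqueness result needs both a non-invertible link and a continuous domain. It resembles the characterization of the logarithmic score by locality (Bernardo, 1979), with convexity in place of locality.

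The Fitzpatrick losses of Rakotomandimby et al. (2024) share the link of a Fenchel-Young loss. For sparsemax and a one-hot target in the predicted support, their formula gives exactly half the sparsemax loss. That example is thus of Fenchel-Young type, unlike $\ell_\lambda$.

**Smoothed likelihoods.** The $\epsilon$-perplexity of Martins, Marinho, and Martins (2020) evaluates sparse models by adding a constant to all probabilities. Equation (1) specifies how the constant can depend on the prediction so as to give a convex, consistent training loss.

**Efficiency under convexity.** Feng et al. (2024) find the most efficient convex loss for linear regression with a given noise density. Our losses are instead chosen once for all families with a given link. The proof of Proposition 8 applies the Gauss-Markov argument twice; related comparisons of weighted least squares estimators appear in Bryan et al. (2024). Rates faster than $n^{-1/2}$ for densities with a moving endpoint are classical (Ibragimov and Has'minskii, 1981).

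## 6 Conclusions and Future Work

Up to sparsemax, the inefficiency of the Fenchel-Young loss can be made arbitrarily small while keeping convexity and exact consistency. Beyond sparsemax, on a continuous domain, those two properties determine the loss and its asymptotic error.

Two questions remain. At $\alpha=2$, our finite loss needs an upper bound on the density, and we have not shown that this can be avoided. For $\alpha>2$ on finite domains, we have not determined how much efficiency can be gained.

# Appendix

## A Proofs for shifted logarithmic losses

### A.1 Proof of Proposition 6

Let $\kappa(r)=\int_0^{[r]_+}s^k/(1+s)\,ds$, so that $\kappa(r)+\chi(r)=r^k/k$ for $r\ge0$.

**The function $\kappa^{1/k}$ is convex.** For $r>0$, put $X=k+(k-1)r$. Then $\kappa''/\kappa'=X/(r(1+r))$. The convexity condition $k\kappa\kappa''\ge(k-1)\kappa'^2$ therefore reads
$$\kappa(r)\ge\frac{(k-1)r^{k+1}}{kX}.$$
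Both sides vanish at zero, and the derivative of the right side is $(1-X^{-2})\kappa'(r)\le\kappa'(r)$. This proves convexity on $(0,\infty)$. It extends to $\mathbb R$ because $\kappa$ is continuous, nondecreasing, and zero on $(-\infty,0]$.

**Convexity of the loss.** Perspectives of convex functions are convex, and so are $k$th powers of nonnegative convex functions. Hence
$$\Psi(f,\varepsilon)=\int\varepsilon^k\kappa\Big(\frac{f-\varepsilon}{\varepsilon}\Big)+\lambda\varepsilon^k-\frac1k$$
is jointly convex on $\mathcal F\times(0,\infty)$. Direct differentiation gives
$$\partial_\varepsilon(\varepsilon^{-k}\Psi)=\varepsilon^{-k-1}\Big(1-\int[f-\varepsilon]_+^k\Big). \tag{2}$$

Suppose that $Z(f)=Z(g)=0$, so that $\tau(f)=\varepsilon_f$ and $\tau(g)=\varepsilon_g$. By (1), $\Psi(f,\varepsilon_f)=\Psi(g,\varepsilon_g)=0$. At $(f,\varepsilon_f)$, the derivative in $\varepsilon$ vanishes by (2), and the derivative in $f$ is $p_f/(u_f+\varepsilon_f)$. Convexity of $\Psi$ yields
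$$\int\frac{p_f}{u_f+\varepsilon_f}\,(g-f)\le0. \tag{3}$$

Let $q_f$ be the density proportional to $p_f/(u_f+\varepsilon_f)$. Since $Z(f+c)=Z(f)+c$ for constants $c$, inequality (3) gives, for all $f$ and $g$,
$$Z(g)\ge Z(f)+\mathbb E_{q_f}[g-f]. \tag{4}$$
Thus $Z$ is convex and 1-Lipschitz. It follows that $\ell_\lambda$ is convex.

**Consistency.** Normalize again so that $Z(f)=Z(g)=0$. On $\operatorname{supp}(p_f)$ we have $f=u_f+\varepsilon_f$, and
$$\ell_\lambda(g;t)-\ell_\lambda(f;t)\ge-\frac{g(t)-f(t)}{u_f(t)+\varepsilon_f}. \tag{5}$$
By (3), the right side has nonnegative mean under $p_f$.

Equality of the risks forces $g=f$ almost everywhere on $\operatorname{supp}(p_f)$. Restricting the integral in $\varepsilon^{-k}\Psi(g,\varepsilon)$ to this set can only decrease it. By the computation in (2), the restricted function has its unique minimum, zero, at $\varepsilon_f$. Since $\Psi(g,\varepsilon_g)=0$, we get $\varepsilon_g=\varepsilon_f$. Then $p_g=p_f$ on a set carrying all the mass of $p_f$, and hence almost everywhere.

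**Limits.** As $\lambda\to\infty$, $\varepsilon_f\to0$. As $\lambda\to0$, $\varepsilon_f\to\infty$. Inserting $\chi(r)=r^k/k-r^{k+1}/(k+1)+O(r^{k+2})$ into (1) gives
$$\varepsilon_f=\varepsilon_*-\frac1{k+1}\int u_f^{k+1}+o(1).$$
The second limit follows from $\Omega^*(f)=\tau(f)+\frac1{k+1}\int u_f^{k+1}+\frac1\alpha$. ∎

### A.2 Proof of Proposition 7

**First item.** The ratio $\chi(r)/r^k=\int_0^1s^{k-1}(1+rs)^{-1}ds$ is decreasing. If $p_f\le P$, equation (1) therefore gives $\lambda\ge\chi(P^{1/k}/\varepsilon_f)/P$, that is, $\varepsilon_f\ge\varepsilon_0$. The modified function is convex, decreasing, and Lipschitz. Its values and tangents on $[\varepsilon_0,\infty)$ are unchanged, so (5) still holds.

**Second item.** For $g\in\mathcal F$ and $x\ge\varepsilon_g$, put
$$A_{g,x}(f;t)=1-\log x+\frac{Z(g)+\mathbb E_{q_g}[f-g]-f(t)}{x}.$$
This is affine in $f$, and it is at most $\ell_\lambda(f;t)$ by (4). Let $\ell^\circ=\sup_{g,x}A_{g,x}$. It is convex in $f$, and it is measurable in $t$ as a monotone function of $f(t)$.

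For $t\in\operatorname{supp}(p_f)$, the minorant with $g=f$ and $x=u_f(t)+\varepsilon_f$ equals $\ell_\lambda(f;t)$ at $f$. The average of these minorants over $t\sim p_f$ is a constant function on $\mathcal F$. Hence $\ell^\circ$ agrees with $\ell_\lambda$ on the support and is consistent.

Finally, $\chi(r)\ge r^k/(k(1+r))$ and (1) give
$$\mathbb E_{q_g}[g-Z(g)]=\Big(\int\frac{p_g}{u_g+\varepsilon_g}\Big)^{-1}\ge\frac{\varepsilon_g^{1-k}}{k\lambda}\ge\frac{x^{1-k}}{k\lambda}.$$
Thus $A_{g,x}(f;t)\le1-\log x+2\|f\|_\infty/x-x^{-k}/(k\lambda)$. This is bounded above in $x$ when $k>1$. ∎

## B Proofs for asymptotic efficiency

### B.1 Preliminaries

We use Theorem 2.1 of Hjort and Pollard (1993), whose proof involves only a neighborhood of $\theta_0$. Suppose that a criterion is convex in $\theta$, finite near $\theta_0$, and has increment $-h^\top\psi(t)+r(h;t)$ at $\theta_0+h$. Suppose also that $\psi$ is centered and square integrable, and that
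$$\mathbb E[r]=\tfrac12h^\top Jh+o(|h|^2),\qquad J\succ0,\qquad \operatorname{Var}[r]=o(|h|^2). \tag{6}$$
Then $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,J^{-1}\mathbb E[\psi\psi^\top]J^{-1})$.

We next differentiate the density, for any $k>0$. By regularity, $v$ is integrable. Moving from $\theta_0$ to $\theta_0+h$ changes $f_\theta-\tau(f_\theta)$ by a function $\Delta_h$ with $\|\Delta_h\|_\infty\le C|h|$.

The set $\{|f_{\theta_0}-\tau|\le2C|h|\}$ has measure $O(|h|)$. On it, the density changes by $o(1)$ uniformly, and the integral of $v$ is $o(1)$. On the rest of the support, the difference quotients are dominated by a multiple of $v$. Hence the density changes by $v\Delta_h+o(|h|)$ in $L^1$. Conservation of mass gives $\nabla\tau=\bar\phi$, so $\dot p=v(\phi-\bar\phi)$.

In particular, (6) holds for $\ell_{\rm FY}$, with $\psi=\phi-\mathbb E_p[\phi]$ and $J=J_{\rm FY}$.

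### B.2 Proof of Proposition 8

The subgradient in (4) is continuous in $\theta$. Hence $\theta\mapsto Z(f_\theta)$ is continuously differentiable, and the negative gradient of the loss is
$$\psi_\theta=\frac{\phi-\mathbb E_{q_{f_\theta}}[\phi]}{f_\theta-Z(f_\theta)}.$$
It has mean zero under $p_{f_\theta}$. Put $\psi=\psi_{\theta_0}$ and $\varepsilon=\varepsilon_{f_{\theta_0}}$. As $h\to0$, $\psi_{\theta_0+h}-\psi\to0$ uniformly on the union of the two supports. The remainder $r$ is therefore uniformly $o(|h|)$, and the gradient of the risk at $\theta=\theta_0+h$ is
$$\int(p_{f_\theta}-p)\psi_\theta=Jh+o(|h|),\qquad J=\int\psi\,\dot p^\top.$$
The same computation applies to the loss of Proposition 7(1), whose scalar function is $C^1$.

On the support, $(u+\varepsilon)\psi=\phi-\mathbb E_q[\phi]$, where $q=q_{f_{\theta_0}}$. Subtract escort means, and use $vu=kp$ and $\mathbb E_p[\psi]=0$. This gives $\dot p=kp\psi+\varepsilon v(\psi-\bar\psi)$. For bounded functions on the support, define
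$$\langle\zeta,\xi\rangle_\varepsilon=k\int p\,\zeta\xi^\top+\varepsilon\int v(\zeta-\bar\zeta)(\xi-\bar\xi)^\top .$$
Then
$$\langle\zeta,\psi\rangle_\varepsilon=\int\zeta\,\dot p^\top\quad\text{for every }\zeta. \tag{7}$$
In particular, $J=\langle\psi,\psi\rangle_\varepsilon\succ0$, and (6) holds.

The shift $\varepsilon$ decreases strictly from $\infty$ to $0$ as $\lambda$ grows, so we index quantities by $\varepsilon$. Put $\xi_\varepsilon=J^{-1}\psi$. Then $V_\varepsilon=\mathbb E_p[\xi_\varepsilon\xi_\varepsilon^\top]$ and $\int\xi_\varepsilon\dot p^\top=\mathrm{Id}$.

**Monotonicity.** Let $\varepsilon<\varepsilon'$ and $d=\xi_{\varepsilon'}-\xi_\varepsilon$. By (7), $\langle d,\xi_\varepsilon\rangle_\varepsilon=0$ and $\langle d,\xi_{\varepsilon'}\rangle_{\varepsilon'}=0$. Multiply the two resulting Pythagorean identities by $\varepsilon'$ and $\varepsilon$, respectively, and add them. The terms involving $v$ on the left cancel, leaving
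$$k(\varepsilon'-\varepsilon)(V_{\varepsilon'}-V_\varepsilon)=\varepsilon'\langle d,d\rangle_\varepsilon+\varepsilon\langle d,d\rangle_{\varepsilon'}\succeq0 .$$

If equality holds in a direction $a$, then $\zeta=a^\top\xi_\varepsilon=a^\top\xi_{\varepsilon'}$. Both $p\zeta$ and $v(\zeta-\bar\zeta)$ then lie in the span of the coordinates of $\dot p$. For any $\varepsilon''$, the difference $a^\top\xi_{\varepsilon''}-\zeta$ is thus $\langle\cdot,\cdot\rangle_{\varepsilon''}$-orthogonal to both of its terms, and so it vanishes. This proves the third item.

**Limits.** As $\varepsilon\to\infty$, $\varepsilon\psi\to\phi-\mathbb E_p[\phi]$ uniformly, so $V_\varepsilon\to V_{\rm FY}$. Next, (7) gives
$$a^\top Ja=\sup_\zeta\Big\{2\int\zeta\,a^\top\dot p-\langle\zeta,\zeta\rangle_\varepsilon\Big\},$$
where $\zeta$ ranges over bounded scalar functions. As $\varepsilon\downarrow0$, this increases to $a^\top\mathcal Ia/k$. Also $kV_\varepsilon\preceq J^{-1}$.

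If $\mathcal I$ is finite, Cauchy-Schwarz gives $V_\varepsilon\succeq\mathcal I^{-1}$, and hence $V_\varepsilon\to\mathcal I^{-1}$. For $k>1$, finiteness follows from $\int_{u>0}u^{k-2}<\infty$, which regularity ensures. If $\mathcal I$ is infinite in every direction, Dini's theorem on the unit sphere gives $J^{-1}\to0$. ∎

## C Proofs for uniqueness

Throughout, $k<1$, $\nu$ is nonatomic, and $\ell$ is convex and consistent.

### C.1 Reduction to finite models

**Lemma 11.** *For every $f\in\mathcal F$, the function $\ell(f;\cdot)$ is integrable.*

*Proof.* Put $C=2\|f\|_\infty+1$. Cover $S$ by finitely many sets $E$ with $\nu(E)C^k\le1/2$ and $\nu(E)<\nu(S)$. For one such set, split $S\setminus E$ into $m$ sets $A_j$ of equal measure, and put $f_j=f+C(m1_{A_j}-1_{S\setminus E})$. For $y=-\|f\|_\infty-1$ and large $m$,
$$\int[f_j-y]_+^k\le\tfrac12+\nu(S)C^km^{k-1}<1 .$$
Thus $\tau(f_j)<y$ and $p_{f_j}\ge1$ on $E$. By consistency, $\ell(f_j;\cdot)$ is integrable on $E$. Since the $f_j$ average to $f$,
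$$\ell(f;t)\le\frac1m\sum_j\ell(f_j;t). \tag{8}$$
∎

Take a finite partition into cells $S_j$ of measures $a_j>0$. Identify a vector $y$ with the step function equal to $y_j$ on $S_j$. Let $\pi_j=a_ju_j^k$ be the mass of $S_j$, and let $\ell_j(y)$ be the average of $\ell(y;\cdot)$ over $S_j$. Each $\ell_j$ is finite and convex, hence locally Lipschitz. By consistency, $y$ minimizes $\sum_j\pi_j(y)\ell_j(\cdot)$.

**Lemma 12.**

1. *The function $\ell_j$ is invariant under adding a constant to $y$, and is nondecreasing in $y_i$ for $i\ne j$.*
2. *It is $C^1$ on $\{\pi_j>0\}$. Its gradient is locally Lipschitz there, provided no coordinate equals $\tau$. Moreover,*
$$\sum_{j:\,\pi_j>0}\pi_j\,d\ell_j=0. \tag{9}$$
3. *If $y_j\ge\tau(y)$, then $\ell_j(y)$ depends only on $\pi(y)$.*

*Proof.* The function $\ell_j$ is constant on the set where $\pi_j=1$. This set contains a line in the direction $(1,\dots,1)$, and rays along which only $y_i$ decreases. A finite convex function that is bounded above on one ray is nonincreasing on all parallel rays. This proves the first item. The same argument shows that changing a score on a null set does not change cell averages, so null cells can be ignored in refinements.

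Put $\Delta_j=\ell_j(y+h)-\ell_j(y)$. Consistency at $y$ and at $y+h$ gives
$$0\le\sum_j\pi_j(y)\Delta_j\le\sum_j\big(\pi_j(y)-\pi_j(y+h)\big)\Delta_j=o(|h|).$$
So the convex risk is differentiable at $y$, with zero gradient. Each summand with positive weight is then differentiable, and differentiable convex functions are $C^1$. Where no coordinate equals $\tau$, the map $\pi$ is smooth and the bound is locally uniformly $O(|h|^2)$. It bounds each nonnegative Taylor remainder, which makes the gradients locally Lipschitz.

Lowering a coordinate outside the support leaves the minimal risk unchanged and increases none of its summands. So it changes none of them. This proves the third item when $y_j>\tau$. The case $y_j=\tau$ follows by raising $y_j$ slightly and using continuity. ∎

We can now write $\ell_j(\pi)=\ell_j(u)$, with $u_j=(\pi_j/a_j)^{1/k}$. These functions are continuous on the closed simplex.

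Let $\triangle_I$ be the set of probability vectors with support exactly $I$. When we use the coordinates $(y_j)_{j\in I}$ on it, the other coordinates are kept far below the threshold. On $\triangle_I$, put $D=\sum_{j\in I}\pi_j/u_j$ and $e_j=\pi_j/(Du_j)$. Then
$$d\tau=\sum_je_j\,dy_j,\qquad d\pi_j=\frac{k\pi_j}{u_j}\,du_j .$$

### C.2 The form of the gradient

**Lemma 13 (Boundary identity).** *If cell $0$ is not in $I$, then $d\ell_0=\sum_{j\in I}e_j\,d\ell_j$ on $\triangle_I$.*

*Proof.* For small $s>0$, put $\pi^s_j=a_j(u_j-s)^k$ for $j\in I$, and give the remaining mass $\pi_0^s$ to cell $0$. As $s\downarrow0$,
$$(\pi_j^s-\pi_j)/s\to-kDe_j,\qquad\pi_0^s/s\to kD,$$
locally in $C^1$ as functions of $\pi$.

We reach $\pi^s$ from $y=u$ by raising $y_0$ by $o(1)$. Along the way, Lemma 12 gives $0\le\pi_j\partial_0\ell_j\le-\pi_0\partial_0\ell_0=O(s)$. Hence $\ell_j(\pi^s)-\ell_j(\pi)=o(s)$ for $j\in I$, locally uniformly.

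Pull (9) back along $\pi\mapsto\pi^s$, subtract (9), and divide by $s$:
$$\sum_{j\in I}\pi_j^s\,d\Big[\frac{\ell_j(\pi^s)-\ell_j(\pi)}{s}\Big]+\sum_{j\in I}\frac{\pi_j^s-\pi_j}{s}\,d\ell_j+\frac{\pi_0^s}{s}\,d[\ell_0(\pi^s)]=0 .$$
Passing to the limit gives the identity in the sense of distributions. Its right side is continuous, so $\ell_0$ is $C^1$ on $\triangle_I$ and the identity holds pointwise. ∎

For distinct $i,j\in I$, define the continuous nonnegative functions $R_{ij}=\partial_j\ell_i/\pi_j$. Translation invariance gives $d\ell_i=\sum_{j\ne i}\pi_jR_{ij}(dy_j-dy_i)$.

**Lemma 14 (Divided differences).** *Suppose that $0\notin I$. At each point of $\triangle_I$, there are numbers $\rho_j$ with*
$$(u_i-u_j)R_{ij}=\rho_i-\rho_j. \tag{10}$$
*Consequently $R_{ij}=R_{ji}$, and $R_{il}=R_{jl}$ whenever $u_i=u_j$ and $l\ne i,j$.*

*Proof.* Put $\eta_j=\ell_0-\ell_j$. By (9) and Lemma 13,
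$$\sum_i\pi_i\,d\eta_i=d\ell_0,\qquad\sum_i\frac{\pi_i}{u_i}\,d\eta_i=0. \tag{11}$$
Take exterior derivatives. This is valid because the coefficients are smooth and the $\eta_i$ are $C^1$. Since $k\neq1$, we obtain
$$\sum_ie_i\,du_i\wedge d\eta_i=0,\qquad\sum_i\frac{e_i}{u_i}\,du_i\wedge d\eta_i=0 .$$

Write $\partial_j\eta_i=e_jK_{ij}$ and $du_i=dy_i-d\tau$. By (11), $\sum_ie_iK_{ij}=0$. The first wedge identity then says that $K$ is symmetric. With $\mu_j=\sum_ie_iK_{ij}/u_i$, the second says
$$(u_i-u_j)K_{ij}=u_iu_j(\mu_i-\mu_j).$$

Put $\bar\mu=\sum_i\pi_i\mu_i$. Using (11) again,
$$\partial_j\ell_0=e_jD\sum_ie_i(u_i-u_j)K_{ij}=e_ju_j(\bar\mu-\mu_j).$$
Hence $DR_{ij}=\bar\mu-\mu_j-K_{ij}/u_j$. This gives (10) with $\rho_j=u_j(\bar\mu-\mu_j)/D$. The two consequences are immediate when the relevant denominators are nonzero, and follow by continuity otherwise. ∎

### C.3 Normalization

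Fix a set $S_0$ with $0<\nu(S_0)<\nu(S)$, and put $S'=S\setminus S_0$. Until further notice, $S_0$ is cell $0$ of every partition, and $\pi_0=0$.

**Lemma 15.** *After subtracting an integrable function of $t$ from $\ell$, the following hold in every partition.*

1. *If $u_i=u_j$, then $\ell_i=\ell_j$. This includes cell $0$.*
2. *If $0<u_i\le u_j$, then $\eta_i/u_i\ge\eta_j/u_j$.*

*Proof.* On $S'$, subtract $\ell(f^\circ;t)$, where $f^\circ$ is a step score for the uniform density on $S'$. For $i,j\ne0$, Lemma 14 shows that $d(\ell_i-\ell_j)$ vanishes along the relative interior of the convex set $\{\pi_0=0,\ u_i=u_j\}$. Thus $\ell_i-\ell_j$ is constant on this set, and it is zero at the uniform density.

On the face $\{\pi_0=\pi_i=0\}$, Lemma 13 applies to both cells, so $\ell_0-\ell_i$ is constant there. Refine so that $S'$ has at least three cells. Evaluating where $\pi_i=\pi_j=0$ shows that the constant depends neither on $i$ nor on the partition. Subtracting it on $S_0$ proves the first item.

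For the second, assume $u_i<u_j$, and split cell $j$ into $m$ equal pieces. The derivatives of $\ell_i$ with respect to the pieces sum to $\partial_j\ell_i$. So some piece $E$ has $\partial_E\ell_i\le\partial_j\ell_i/m$.

Let $\tau'$ be the threshold when $E$ is removed from the support. Then $\tau'\uparrow\tau$ as $m\to\infty$. Consider the convex function $y_E\mapsto\ell_E$ at three points.

- At $y_E=y_j$, it equals $\ell_j(\pi)$.
- At $y_E=y_i$, it equals the current value of $\ell_i$. By convexity of $\ell_i$, this is at least $\ell_i(\pi)-O(1/m)$.
- At $y_E=\tau'$, it equals the value of $\ell_0$ with $y_0=\tau'$. Raising $y_E$ back to $y_j$ can only increase that value, so it is at most $\ell_0(\pi)+o(1)$.

Letting $m\to\infty$ gives $\ell_i\le(1-u_i/u_j)\ell_0+(u_i/u_j)\ell_j$, which is the claim. ∎

### C.4 Uniform densities

Let $A\subseteq S'$ have positive measure. The uniform density on $A$ has level $U_A=\nu(A)^{-1/k}$. At this density, define two slopes:
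$$H(A)=\frac{\ell_0-\ell_A}{U_A},\qquad w(A)=R_{ij}\quad\text{for any two cells }i,j\text{ of a partition of }A .$$
The second is well defined. By Lemma 14, all the $R_{ij}$ in one partition coincide, and coarser coefficients are averages of finer ones.

**Lemma 16.** *There is $c\ge0$ such that $H(A)=c$ for all $A$.*

*Proof.* Split $A=T\cup E$, with $\nu(E)=\delta\nu(A)$ and $0<\delta\le1/4$. Keep $y_T=0$, and let $y_E=-xU_T$ for $x\in[0,1]$. The density moves from uniform on $A$ to uniform on $T$. Write $w=w(A)$ and $B(x)=R_{TE}$, so that $B(0)=w$. Below, $C$ denotes constants depending only on $k$.

**Consequences of convexity.** As $x$ grows, $u_E$ decreases and $u_T$ increases. Since $k<1$, the weight $e_T$ decreases. As $u_E'=-U_Te_T$, the function $u_E$ is concave, so $u_E\ge(1-x)U_A$. Therefore
$$\delta\ge\pi_E\ge\delta(1-x)^k\ge\delta(1-x).$$
We have $\ell_E'=U_T\pi_TB$ and $\ell_T'=-U_T\pi_EB$. By convexity, $g:=\pi_TB$ is nondecreasing and $\pi_EB$ is nonincreasing. Hence
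$$0\le B-g\le\delta w,\qquad(1-\delta)w=g(0)\le g\le B\le w(1-x)^{-k}. \tag{12}$$

**Change of $H$.** We have $(\ell_E-\ell_T)'=U_TB$. By Lemma 13, $(\ell_0-\ell_E)'=-U_Te_TB$. Integrating, and using Lemma 15(1) at the endpoints,
$$H(T)=\int_0^1B\,dx,\qquad H(A)=\int_0^1B\,\omega\,dx,\qquad\omega=\frac{U_T}{U_A}e_T .$$
Here $\omega=-u_E'/U_A$ is a nonincreasing probability density, bounded by $(1-\delta)^{-1/k}\le1+C\delta$. Chebyshev's integral inequality gives $\int g(\omega-1)\le0$. With (12), this yields
$$(1-\delta)w\le H(A)\le H(T)+C\delta^2w. \tag{13}$$

Put $\Gamma=\int_0^1(1-x)^k(g-g(0))\,dx\ge0$. By (12), $H(T)\le w+\int(g-g(0))$. Splitting this integral at $1-\gamma$ gives, for every $\gamma\in(0,1)$,
$$H(T)\le w+\gamma^{-k}\Gamma+\frac{\gamma^{1-k}}{1-k}\,w. \tag{14}$$

**Change of $w$.** Split $T$ into two cells, $1$ and $2$. At $y_1=y_2=0$, put
$$W(x)=\partial_1(\ell_2-\ell_1)=\pi_TR_{12}+\pi_EB ,$$
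where the last expression holds for $x<1$. By Lemma 12, $W$ is continuous on $[0,1]$, with $W(1)=w(T)$ and $W(x)=w+O(x)$.

Now take $y_1=h>0$ and $y_2=0$. By (10),
$$\frac{d}{dx}\,\frac{\ell_2-\ell_1}{h}=U_T\pi_E\frac{R_{1E}-R_{2E}}{h}=U_T\pi_E\frac{R_{12}-R_{2E}}{xU_T+h}.$$
Integrate over a compact subinterval of $(0,1)$ and let $h\downarrow0$. We obtain
$$xW'=\pi_E(R_{12}-B)=r\,(W-B),\qquad r=\frac{\pi_E}{\pi_T}\le\frac{\delta}{1-\delta}\le\frac13 .$$

The integrating factor $\Phi(x)=\exp\int_x^1r(s)\,ds/s$ lies between $1$ and $x^{-1/3}$. Hence $\Phi\,(W-w)\to0$ as $x\downarrow0$, and
$$w(T)-w=-\int_0^1\frac{\Phi r}{x}(B-w)\,dx .$$
Substitute $\pi_T(B-w)=g-g(0)-w(\delta-\pi_E)$. Use $\delta-\pi_E\le\delta x$ for the last term, and $\Phi r/(x\pi_T)\ge\delta(1-x)^k$ for the others. This gives
$$w(T)\le(1+C\delta^2)w-\delta\Gamma. \tag{15}$$

**Iteration.** Repeat the step $n=\lceil\delta^{-3/2}\rceil$ times, obtaining $A=A_0\supset\dots\supset A_n$, and let $\delta\downarrow0$. Since $n\delta^2\to0$, (15) gives
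$$\max_iw(A_i)\le w(A)+o(1),\qquad \delta\sum_i\Gamma_i=O(1).$$
Since $n\delta\to\infty$, some step $i$ has $\Gamma_i=o(1)$. By (13) and (14),
$$H(A)\le H(A_{i+1})+o(1)\le\Big(1+\frac{\gamma^{1-k}}{1-k}\Big)w(A)+o(1).$$
Letting $\gamma\downarrow0$ afterwards gives $H(A)\le w(A)$. The first inequality in (13) gives the reverse, so $H(A)=w(A)$ for every $A$.

Finally, pass from $S'$ to any $A$ in $n$ steps with $\delta=O(1/n)$. As $n\to\infty$, (13) and (15) give
$$H(S')\le H(A)=w(A)\le w(S')=H(S').$$
∎

### C.5 Proof of Proposition 9

**Step densities vanishing on $S_0$.** Let $I$ consist of all the cells of $S'$. On $\triangle_I$, put $z_j=\eta_j/u_j$ and $H(\pi)=\sum_j\pi_jz_j$. By (11),
$$dH=\frac{k-1}{k}\sum_jz_j\,d\pi_j. \tag{16}$$

Fix $\pi\in\triangle_I$. The segment from the uniform density on $S'$ to $\pi$ preserves the order of the levels, and it moves mass from lower levels to higher ones. By Lemma 15(2) and (16), $H$ is nondecreasing along it. Thus $H(\pi)\ge c$.

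Let cell $1$ have the highest level. Put $\pi(s)=s\pi+(1-s)\pi^*$, where $\pi^*$ gives all the mass to cell $1$. Then
$$\frac{dH}{ds}=\frac{k-1}{k}\sum_j\pi_j\big(z_j(s)-z_1(s)\big)\le0. \tag{17}$$

We claim that $H(\pi(s))\to c$ as $s\downarrow0$. The term of cell $1$ tends to $H(S_1)=c$. The other terms sum to $s^{1-1/k}Y(s)$, where
$$Y(s)=\sum_{j\ne1}\frac{\pi_j}{u_j}\,\eta_j(s)$$
has fixed coefficients and $Y(0)=0$. By (11), $dY=-F\,d\eta_1$, with $F(s)=s^{1/k-1}\pi_1(s)/u_1(s)$. The function $F$ is increasing and vanishes at zero. Integration by parts gives
$$|Y(s)|\le2F(s)\sup_{[0,s]}|\eta_1-\eta_1(0)|=o(s^{1/k-1}),$$
which proves the claim.

It follows that $H=c$ along the whole segment. All summands in (17) are nonnegative, so $z_j=c$ for every $j$. Hence $\eta_j=cu_j$, and (11) gives
$$d\ell_0=c\sum_j\pi_j\,du_j=c\,d[\Omega^*(u)].$$
Thus $\ell_j=c(\Omega^*(u)-u_j)+\text{const}$ on $\triangle_I$, and on its closure by continuity. Evaluating at the uniform density shows that the constant does not depend on the partition.

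Apply this to all refinements and undo the normalization. We obtain $c$ and an integrable $b$ such that
$$\ell(f;t)=c\,\ell_{\rm FY}(f;t)+b(t)\quad\text{almost everywhere on }\operatorname{supp}(p_f), \tag{18}$$
for every step function $f$ whose density vanishes on $S_0$.

**All step densities.** Take two choices of $S_0$, each of measure less than $\nu(S)/2$, and apply (18) to densities vanishing on their union. The constants $c$ agree, and the functions $b$ agree off the union. Hence a single pair $(c,b)$, with $b$ integrable on $S$, works for every step density without full support.

If $p_f$ has full support, fix a cell $j$ and split another cell into $m$ equal pieces. As in Lemma 15, some piece can be lowered to $\tau(f)-1$ while changing $\ell_j$ by only $O(1/m)$. This also changes $\Omega^*$ by $O(1/m)$, and for large $m$ it removes the piece from the support. Letting $m\to\infty$, in every refinement, proves (18) for $f$.

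**General scores.** Fix $f\in\mathcal F$. Put $p=p_f$ and $G=\ell(f;\cdot)-c\ell_{\rm FY}(f;\cdot)-b$, which is integrable. Consistency at the score $q^{\alpha-1}$ of a step density $q$ gives
$$\mathbb E_q[G]\ge-c\big(\Omega^*(f)+\Omega(q)-\mathbb E_q[f]\big). \tag{19}$$
By uniform approximation, (19) holds for all bounded densities $q$. In particular, $\mathbb E_p[G]\ge0$.

Next, take strictly positive step densities $q_m\to p$ uniformly. Consistency at $f$, compared with $q_m^{\alpha-1}$, gives $\mathbb E_p[G]\le0$ in the limit.

Finally, take $q=p(1+sh)$ in (19), with $h$ bounded and $\mathbb E_p[h]=0$. The right side is $O(s^2)$, so $\mathbb E_p[hG]=0$. Therefore $G=0$ almost everywhere on $\operatorname{supp}(p)$. ∎

### C.6 Proof of Proposition 10

Proposition 9 gives (18) for all $f$, and strict consistency forces $c>0$.

By (8) and (18), for each fixed $\theta$ the function $\ell(f_\theta;\cdot)-b$ is essentially bounded above on $S$. Apply this at the vertices of a cube centered at $\theta_0$. At the center, the function is essentially bounded below on $\operatorname{supp}(p)$. By convexity, $\theta\mapsto\ell(f_\theta;t)$ is then Lipschitz near $\theta_0$, uniformly over almost all $t\in\operatorname{supp}(p)$.

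Consider the difference $\ell(f_{\theta_0+h};t)-c\ell_{\rm FY}(f_{\theta_0+h};t)-b(t)$ for $t\sim p$. It is $O(|h|)$, and it vanishes almost surely unless $u(t)=O(|h|)$. By regularity, the latter event has probability $O(|h|^{k+1})$. So the difference has mean $O(|h|^{k+2})$ and second moment $O(|h|^{k+3})$.

Condition (6) therefore holds for $\ell$ with the same $\psi$ and $J$ as for $c\ell_{\rm FY}$. The limiting covariance is $V_{\rm FY}$, which is positive definite by regularity. ∎
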